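# The stable set polytope of ($P_6$, house)-free graphs and two infinite families of facet-inducing graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a graph $G$, let STAB($G$) be the convex hull of the incidence vectors of its stable sets. We describe STAB($G$) for all ($P_6$, house)-free graphs, a class that properly contains the ($P_6$, paw)-free graphs and the ($P_6$, $C_4$)-free graphs. By a theorem of Chvátal it is enough to find the prime facet-inducing graphs of the class. We prove that these are the facet-inducing induced subgraphs of the 16-vertex Clebsch graph, together with two explicit infinite families. One of the families is triangle-free. Hence the finite description given by Mosca for ($P_6$, triangle)-free graphs is incomplete, and our theorem both corrects and extends it.

## 1 Introduction

The *stable set polytope* STAB($G$) of a graph $G$ is the convex hull of the incidence vectors of the stable sets of $G$. Nonnegativity and clique inequalities define it exactly when $G$ is perfect [5]. For an imperfect graph one has to find the other *facet-inducing* subgraphs, that is, the induced subgraphs that support a facet.

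An efficient algorithm does not by itself reveal these subgraphs. For instance, a maximum weight stable set of a $P_6$-free graph can be found in polynomial time [8], but explicit lists of facets are available only for subclasses. Chvátal's substitution theorem [5] reduces the problem for a hereditary class $\mathcal X$ to finding the set $\mathcal{F_P(X)}$ of its prime facet-inducing graphs. De Simone and Mosca [7] did this for ($P_5$, gem)-free graphs. Mosca [12] treated ($P_6$, triangle)-free and ($P_6$, paw)-free graphs, and stated that $\mathcal{F_P(X)}$ then consists of 26 graphs with at most 16 vertices each.

In this paper we replace the paw by the house, the complement of $P_5$. The house contains both a paw and a $C_4$. We prove (Theorem 6) that the prime facet-inducing ($P_6$, house)-free graphs are exactly:

- the facet-inducing induced subgraphs of the Clebsch graph;
- the *full ferries* $F_m$, $m\ge1$;
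- the *hub graphs* $\mathrm{Hub}(k,I)$, where $k\ge 2$ and $I\subseteq\{2,\dots,k-1\}$.

The first family is finite, and we do not enumerate it. Each graph in the other two families supports exactly one facet, which we write down. Full ferries are triangle-free, so the list in [12] omits infinitely many graphs. Section 7 locates the error.

Our proofs use no computation. We rely on the structure theorem of Chudnovsky, Seymour, Spirkl and Zhong [4] for ($P_6$, triangle)-free graphs (see [9] for recent work on this class), and on two theorems about rings [2, 11]. Ferries, and the idea of excluding homogeneous pairs of stable sets, come from [12]. Our treatment of induced 4-cycles is modelled on the amalgam decompositions of [3, 6]. The configurations in Sections 5.3 and 5.4 also occur in the structure theorem of Karthick and Maffray [10] for ($P_6$, $C_4$)-free graphs, although we derive what we need directly. The division into pyramids and rings is similar to that of Penev [14].

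The result has two further points of interest: (i) a prime facet-inducing graph in the class never contains both a triangle and an induced $C_4$; (ii) for ($P_6$, $C_4$)-free graphs there are no sporadic facets, and one formula covers all facets other than nonnegativity and clique inequalities.

## 2 Basic notation and preliminary facts

See [15] for standard polyhedral facts. Subgraphs, paths and cycles are always induced, and we identify a subgraph with its vertex set. We write $u\sim v$ for adjacency, $N_X(u)=N(u)\cap X$, and $X+u$, $X-u$ for adding or deleting a vertex. The set $N(X)$ consists of the vertices outside $X$ with a neighbor in $X$.

A *hole* is a cycle of length at least four. A *square* is a $C_4$ and a *hexagon* is a $C_6$. A *roof* of a square is a vertex whose neighbors on the square are exactly two adjacent vertices. A *house* is a square with a roof.

A vertex outside $X$ is *complete* to $X$, *anticomplete* to $X$, or *mixed* on $X$ if it is adjacent to all, none, or some but not all of $X$. A set is *co-connected* if it is connected in the complement, and *co-components* are defined accordingly. A vertex mixed on a connected set is mixed on an edge of it. A vertex mixed on a co-connected set is mixed on a nonadjacent pair of it.

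A *module* is a set on which no vertex is mixed. A graph is *prime* if each module other than the whole vertex set has at most one vertex. A *stable pair* is a pair $(A,B)$ of disjoint stable sets such that no vertex outside $A\cup B$ is mixed on $A$ or on $B$. For a subgraph $H$, a vertex $u\notin H$ is a *clone* of $t\in H$ if $N_H(u)=N_H(t)+t$.

We write $\mathbf x(U)=\sum_{u\in U}\mathbf x_u$, and likewise $w(U)$. A *full facet* of $G$ is a facet-defining inequality $w^T\mathbf x\le1$ of STAB($G$) with all coefficients positive. A graph with at least two vertices is *facet-inducing* if it has a full facet. Every facet other than a bound $\mathbf x_v\ge0$ or $\mathbf x_v\le1$ is a full facet of the subgraph induced by its support.

### 2.1 STAB(G) and substitution

**Theorem 1** ([5]; see also [12, Section 2.1]). *Let $G$ arise by substituting $G_2$ for a vertex $v$ of $G_1$, where both graphs have at least two vertices. The full facets of $G$ are the inequalities*
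$$w^1_v\sum_{u\in G_2}w^2_u\mathbf x_u+\sum_{u\in G_1-v}w^1_u\mathbf x_u\le1,\tag{1}$$
*where $w^1$ and $w^2$ are full facets of $G_1$ and $G_2$.*

Thus the facet-inducing graphs are those built from prime facet-inducing graphs by repeated substitution.

### 2.2 Tight sets of facet-inducing graphs

**Theorem 2** ([5]). *A facet-inducing graph is connected and has no clique cutset.*

**Observation 1.** *A triangle-free facet-inducing graph is prime. In a square-free facet-inducing graph with no universal vertex, every proper module is a clique.*

**Proof.** Substituting one facet-inducing graph into another creates a triangle. In a square-free graph, the neighborhood of a module that is not a clique is a clique. It is then a cutset or consists of universal vertices. □

Fix a full facet $w$ of $G$. A stable set $T$ is *tight* if $w(T)=1$. Tight sets are maximal stable sets. The definition of a facet gives the following.

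**Observation 2.** *There are at least $|V(G)|$ tight sets. A nontrivial linear equation satisfied by all of them is a multiple of $w^T\mathbf x=1$. In particular it involves every vertex and has a nonzero right-hand side.*

We also use the following form of duality. Let $H$ be a perfect graph with positive weights $w$, and let $c$ be the maximum weight of a stable set. Then $H$ has an *optimal cover*: a family of maximal cliques with positive multipliers of sum $c$, such that the cliques containing any vertex $v$ have total multiplier at least $w_v$. Each clique of the cover meets every maximum weight stable set.

**Lemma 1.** *If $(A,B)$ is a stable pair of a facet-inducing graph, then at most one edge joins $A$ and $B$.*

**Proof.** Suppose not. Remove from $A$ and $B$ the isolated vertices of $A\cup B$. What remains is a stable pair on at least three vertices, so an optimal cover of $A\cup B$ contains two distinct edges $e,f$. A tight set meets $A\cup B$ in $\emptyset$, in $A$, in $B$, or in a maximum weight stable set of $A\cup B$. In each case it satisfies $\mathbf x(e)=\mathbf x(f)$, contrary to Observation 2. □

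## 3 Two families of facet-inducing graphs

Let $\Lambda_n$ have vertices $a_i,b_i,c_i$ for $1\le i\le n$, edges $a_ib_j$ for $i\ne j$, and edges $a_ic_i$, $b_ic_i$. It is triangle-free. The vertices anticomplete to any one edge induce a graph of maximum degree at most one, so $\Lambda_n$ is also $P_6$-free.

The *full ferry* $F_m$ is obtained from $\Lambda_m$ by adding adjacent vertices $a_0,b_0$, joining $a_0$ to every $b_i$, and joining $b_0$ to every $a_i$. It is a subgraph of $\Lambda_{m+2}$. Note that $F_0=K_2$ and $F_1=C_5$.

**Lemma 2.** *For $m\ge1$, the graph $F_m$ is prime and facet-inducing. Its only full facet is*
$$\mathbf x(F_m)\le m+1.\tag{2}$$

**Proof.** Put $C=\{c_1,\dots,c_m\}$. The maximal stable sets are of three kinds:

- $C-c_i+a_i+b_i$, for $1\le i\le m$;
- $a_0$ together with one of $a_i,c_i$ for each $i\ge1$;
- $b_0$ together with one of $b_i,c_i$ for each $i\ge1$.

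All have size $m+1$. Suppose a vector $\delta$ sums to zero on each of them. The last two kinds give $\delta(a_i)=\delta(c_i)=\delta(b_i)$ and $\delta(a_0)=\delta(b_0)=-\delta(C)$. The first kind then gives $\delta(c_i)=-\delta(C)$. Summing over $i$ yields $\delta(C)=0$, so $\delta=0$. Hence (2) defines a facet. No other full facet exists, since all maximal stable sets lie on this one. Primeness follows from Observation 1. □

**Lemma 3.** *Every facet-inducing subgraph of $\Lambda_n$ is $K_2$ or a full ferry.*

**Proof.** Assume $n\ge2$. For a vector $\mathbf x$, write $\alpha_i,\beta_i,\gamma_i$ for its entries at $a_i,b_i,c_i$. We first show that STAB($\Lambda_n$) is defined by nonnegativity, the edge inequalities, and
$$\alpha_i+\beta_j+\sum_{l\in M}(\alpha_l+\beta_l+\gamma_l-1)\le1\qquad(i\ne j,\ \ i,j\notin M).\tag{3}$$
These are the inequalities (2) for copies of $F_{|M|}$.

Let $\mathbf x$ satisfy this system, and put $d_i=\max(0,\alpha_i+\beta_i+\gamma_i-1)$. In $K_{2,n}$, give the two edges at the $i$-th vertex of the second side the weights $\alpha_i-d_i$ and $\beta_i-d_i$. These are nonnegative. By (3), every matching has weight at most $1-\sum_l d_l$. By Egerváry's theorem there are $\phi,\psi\ge0$ such that the numbers
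$$\chi_i=\max(d_i,\ \alpha_i-\phi,\ \beta_i-\psi)$$
satisfy $\phi+\psi+\sum_i\chi_i\le1$. Keep the $\chi_i$ fixed and increase $\phi$ until equality holds. The edge inequalities give $\chi_i\le1-\gamma_i$.

Choose a random stable set as follows.

- With probability $\chi_i$, take $a_i$, $b_i$ and all $c_l$ with $l\ne i$.
- With probability $\phi$, take one of $a_i,c_i$ for each $i$, so that $a_i$ is taken in this way with overall probability $(\alpha_i-\chi_i)^+$.
- With probability $\psi$, do the same with $b_i$ and $(\beta_i-\chi_i)^+$.

Then $a_i$ and $b_i$ occur with probability at least $\alpha_i$ and $\beta_i$. The vertex $c_i$ occurs with probability
$$\min(1-\chi_i,\ 1-\alpha_i,\ 1-\beta_i,\ 1+\chi_i-\alpha_i-\beta_i)\ge\gamma_i.$$
So $\mathbf x\in$ STAB($\Lambda_n$).

Consequently a facet-inducing subgraph $G\ne K_2$ lies in some $F_m$ with $m\ge1$ and has the full facet $\mathbf x(G)\le m+1$. For every vertex $v$, the graph $F_m-v$ can be partitioned into an edge and a copy of $F_{m-1}$. Indeed, for $l\ge1$, take the edge $b_lc_l$ if $v\in\{a_0,a_l\}$ and the edge $a_lb_0$ if $v=c_l$; the other cases are symmetric. If $G\subseteq F_m-v$, every tight set meets that edge, contrary to Observation 2. So $G=F_m$. □

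For $k\ge2$ and $I\subseteq\{2,\dots,k-1\}$, the *hub graph* $\mathrm{Hub}(k,I)$ consists of a vertex $y$, a stable set $\{u_1,\dots,u_k\}$, a clique $\{q_1,\dots,q_k\}$ and a clique $\{h_j:j\in I\}$. Its other edges are $yu_i$, $u_iq_i$, $yh_j$, and $h_ju_i$, $h_jq_i$ for $i\le j$. Thus $\mathrm{Hub}(2,\emptyset)=C_5$.

**Lemma 4.** *Every hub graph is ($P_6$, $C_4$)-free, prime and facet-inducing. Its only full facet is*
$$\sum_{i=1}^k(\mathbf x_{u_i}+\mathbf x_{q_i})+\sum_{j\in I}j\,\mathbf x_{h_j}+(k-1)\mathbf x_y\le k.\tag{4}$$

**Proof.** After deleting $y$, we can remove $u_1,\dots,u_k,q_k,\dots,q_1$ in turn as simplicial vertices, leaving a clique. So every hole contains $y$. Each $N(y)\cap N(q_i)$ is a clique, so there is no square.

A path through $y$ contains at most two neighbors and two nonneighbors of $y$. The interior of a path avoiding $y$ contains no $u_i$ and at most two of the $q_i$. It contains at most one $h_j$, because their closed neighborhoods are nested. So there is no $P_6$.

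With the cliques $K_i=N[u_i]-y$, inequality (4) reads $\sum_i\mathbf x(K_i)+(k-1)\mathbf x_y\le k$. A maximal stable set either is some $\{y,q_i\}$, or avoids $y$ and meets every $K_i$. In both cases equality holds. Put $U=\{u_1,\dots,u_k\}$. A vector that sums to zero on all the sets
$$U,\qquad U-u_i+q_i,\qquad \{y,q_i\},\qquad \{h_j,u_{j+1},\dots,u_k\}$$
takes one common value on all $u_i$ and $q_i$. That value is zero because of $U$, and so the vector is zero. Hence (4) is a facet, and the only full one.

No vertex is universal and no two vertices have the same closed neighborhood. So the graph is prime by Observation 1. □

## 4 Structure results from [2], [4] and [11]

The *Clebsch graph* has as vertices the subsets of $\{1,2,3,4\}$, two being adjacent when their symmetric difference has size 1 or 4. It is ($P_6$, triangle)-free, and it is the graph $H_2$ of [12]. The graph $V_8$ is a cycle $v_1\dots v_8$ with the four edges $v_iv_{i+4}$ added. We use the main theorem of [4] in the following form.

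**Theorem 3** ([4]). *Let $G$ be a connected ($P_6$, triangle)-free graph in which no two vertices have the same neighborhood. Then one of the following holds.*

1. *$G$ is a subgraph of the Clebsch graph or of some $\Lambda_n$.*
2. *$G$ is a subgraph of a graph obtained from $V_8$ by substituting stable sets $W_i$ for $v_i$, $i=1,3,5,7$, and then deleting a matching between $W_1,W_5$ and a matching between $W_3,W_7$.*
3. *$G$ has a stable pair $(A,B)$ with $|A|+|B|\ge3$ such that every vertex of $N(A)\setminus B$ is adjacent to every vertex of $N(B)\setminus A$.*

A *5-ring* is a graph partitioned into nonempty cliques $X_1,\dots,X_5$ such that the closed neighborhoods of the vertices of $X_i$ form a chain with largest member $X_{i-1}\cup X_i\cup X_{i+1}$ (indices modulo 5). A *5-hyperhole* is obtained from $C_5$ by substituting cliques for its vertices.

**Theorem 4** ([2]). *Let $G$ be a co-connected graph that has a hole and no clique cutset. If all holes have length five and $G$ does not contain $\mathrm{Hub}(3,\emptyset)$, then $G$ is a 5-ring.*

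This is a special case of [2, Theorem 1.6], which concerns graphs with no theta, prism, pyramid or proper wheel. When all holes have length five, there is no theta, prism or proper wheel, and the only possible pyramid is $\mathrm{Hub}(3,\emptyset)$. The co-connected basic graphs of that theorem that contain a $C_5$ are 5-rings.

**Theorem 5** ([11, Corollary 1.3]). *The chromatic number of a 5-ring is the maximum of its clique number and of the numbers $\lceil|H|/2\rceil$ over its 5-hyperholes $H$.*

## 5 Structure of prime facet-inducing ($P_6$, house)-free graphs

Throughout this section $G=(V,E(G))$ is a prime ($P_6$, house)-free graph other than $K_2$, with a fixed full facet $w$. In particular $G$ is co-connected and has no clique cutset.

### 5.1 Graphs without triangles

**Lemma 5.** *If $G$ is triangle-free, then it is a full ferry or a subgraph of the Clebsch graph.*

**Proof.** Apply Theorem 3. Outcome 1 is settled by Lemma 3.

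In outcome 3, primeness forces an edge $ab$ between $A$ and $B$, and by Lemma 1 it is the only one. Then $N(a)-b$ is complete to $N(b)-a$. So every maximal stable set contains $a$ or $b$, contrary to Observation 2.

In outcome 2, $(W_1\cap V,W_5\cap V)$ is a stable pair, so it spans at most one edge. Since $G$ is prime and only a matching was deleted, this pair is a subgraph of an edge plus one isolated vertex. The same holds for $W_3,W_7$. By symmetry, $G$ is a subgraph of $V_8$ with two added vertices, whose neighborhoods are $\{v_8,v_2\}$ and $\{v_2,v_4\}$. This graph embeds in the Clebsch graph: send $v_1,\dots,v_8$ to $\emptyset,1,12,123,1234,234,34,4$, and the added vertices to $14$ and $13$. □

### 5.2 Graphs containing a square

A *domino* has vertices $p,q,a_1,b_1,a_2,b_2$ and edges $pq$, $pa_i$, $a_ib_i$, $b_iq$ for $i=1,2$. Its *spine* is $pq$, its *rungs* are the edges $a_ib_i$, and its *corners* are the ends of the rungs.

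A *twisted domino* $J$ has one more vertex $v$, adjacent exactly to $a_1$ and $b_2$. It is 2-connected and triangle-free, has stability number 3, and has an automorphism exchanging $p$ and $q$. Each $t\in\{p,q,v\}$ has three properties in $J$:

- every vertex is within distance two of $t$;
- $t$ is an end of a $P_4$;
- no other vertex is complete to $N_J(t)$.

For a subgraph $H$ and $t\in H$, consider the vertices outside $H-t$ that have the same neighbors in $H-t$ as $t$. Let $A_H(t)$ be the component of this set that contains $t$. Any vertex of $A_H(t)$ can replace $t$ in $H$.

**Lemma 6.** *Let $H$ be a domino or a twisted domino of $G$, and let $u\notin H$.*

1. *If $H$ is a domino, then $N_H(u)$ is not a single corner.*
2. *Either $N_H(u)$ is stable, or $u$ is a clone, or $u$ is complete to $H$.*
3. *A vertex mixed on $A_H(t)$ has no neighbor in $H-t$ whose distance from $t$ in $H$ is at most two.*
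4. *No corner has a clone.*

**Proof.** *Part 1.* If $N_H(u)=\{a_1\}$, then $u,a_1,b_1,q,b_2,a_2$ is a $P_6$.

*Part 2 for dominoes.* Suppose $N_H(u)$ contains an edge and is not all of $H$.

If $u\sim p,q$, then $u$ has a neighbor in each rung, since it is not a roof. By symmetry $u\sim a_1$ and $u\not\sim b_1$. As $b_2$ is not a roof of $u,a_1,b_1,q$, we have $u\not\sim b_2$. So $u$ is a clone of $p$.

Otherwise we may assume $u\not\sim q$ and, since $u$ is not a roof, $u\sim p,a_1,b_1$. If $u\sim a_2$, then $a_2$ is a roof of $u,p,q,b_1$. If $u\sim b_2$, then $a_1$ is a roof of $u,p,q,b_2$. So $u$ is a clone of $a_1$.

*Part 2 implies part 3, for either kind of $H$.* Let $u$ be mixed on $A_H(t)$. Choose an edge $t_1t_2$ of this set with $u\sim t_1$ and $u\not\sim t_2$, and put $H_i=H-t+t_i$. Suppose $u$ has a neighbor in $N_H(t)$. Then $u$ is complete to $H_1$ or is a clone of a neighbor of $t_1$. So $N_{H_2}(u)=N_{H_1}(u)-t_1$ contains an edge, but is neither $H_2$ nor a closed neighborhood in $H_2$. This contradicts part 2. If now $u\sim h$ for some path $t,c,h$ of $H$, then $t_2$ is a roof of $u,t_1,c,h$.

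*Part 4.* It suffices to treat dominoes. If $a_1$ has a clone, then by primeness some $u$ is mixed on $A_H(a_1)$. By part 3, its only possible neighbor in $H-a_1$ is $b_2$. So part 1 fails for $H_1$ or for $H_2$.

*Part 2 for twisted dominoes.* If $u$ is complete to $H-v$, then $u\sim v$, or else $p$ is a roof of $u,a_1,v,b_2$. If $u$ is a clone of $p$ in $H-v$, then $u\not\sim v$, or else $p$ is a roof of $u,v,b_2,q$. The case of $q$ is symmetric. It remains to consider, up to symmetry, that $N_{H-v}(u)$ is stable and $u\sim v,a_1$. Then $u$ has no neighbor $s\in\{q,a_2\}$, since $v$ would be a roof of $u,a_1,p,s$. By part 1, $u$ is a clone of $v$. □

**Lemma 7.** *From any domino, by changing one rung at a time and keeping the spine, one can reach a domino that extends to a twisted domino. These changes preserve the set of vertices complete to the domino and the clones of the ends of the spine.*

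**Proof.** Let $pq$ be the spine. Let $A\subseteq N(p)$ and $B\subseteq N(q)$ consist of the corners of all reachable dominoes. Both sets are stable: by Lemma 6(2), a neighbor in $A$ of a vertex $a\in A$ would be a clone of the corner $a$, and likewise for $B$.

By Lemma 1, some $v\notin A\cup B$ is mixed on $A$ or on $B$, say on $A$. Hence some reachable domino has $v\sim a_1$ and $v\not\sim a_2$. By Lemma 6, the neighborhood of $v$ in it is $\{a_1,q\}$ or $\{a_1,b_2\}$. In the first case $a_1v$ can replace the rung $a_1b_1$, so $v\in B$, a contradiction. In the second case we have a twisted domino.

Finally, a common neighbor of $p$ and $q$ is complete to the domino, a clone of $p$, or a clone of $q$. Its neighbors in either one of the rungs determine which. □

**Lemma 8.** *There are no pairwise disjoint sets $A,B,K,\{y\}$, with $A,B$ nonempty and $K$ a possibly empty clique, such that:*

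- (a) *$K+y$ is complete to $A$, and every vertex mixed on $A$ lies in $B$;*
- (b) *$N(B)\subseteq A\cup K$;*
- (c) *adjacent vertices of $B$ have the same neighbors in $A$.*

**Proof.** Suppose they exist. The neighborhood of a component of $B$ separates it from $y$, so is not a clique. Hence every vertex of $B$ has two nonadjacent neighbors in $A$.

Choose $f\in B$ with $N_A(f)$ minimal, and a co-component $M$ of $N_A(f)$ with $|M|\ge2$. No vertex of $A$ is mixed on $M$, for it would be a roof of a square $f,m,y,m'$ with $m,m'\in M$. By primeness, some $g\in B$ is mixed on $M$. Choose nonadjacent $m,m'\in M$ with $g\sim m$ and $g\not\sim m'$. By (c), $g\not\sim f$.

By minimality, $g$ has a neighbor $a\in A\setminus N(f)$. If $a$ is complete to $M$, then $g$ is a roof of $f,m,a,m'$. So $a$ is anticomplete to $M$, and we have a domino with spine $ym$ and rungs $m'f$, $ag$.

Consider any domino with $p=y$, $q=m$ and $a_1\in A$. Its corner $b_2$ is nonadjacent to $y$ and distinguishes $m$ from $a_1$, so $b_2\in B$. Then $a_2\in A$, by (b) and since $a_2\sim y$, $a_2\not\sim m$. Thus Lemma 7 gives a twisted domino with $a_1,a_2\in A$ and $b_1,b_2\in B$. Its vertex $v$ is nonadjacent to $y$ and distinguishes $a_1$ from $m$, so $v\in B$. The edge $vb_2$ now contradicts (c). □

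**Lemma 9.** *Let $J$ be a twisted domino, and suppose the set $K$ of vertices complete to $J$ is a clique. Then no vertex of $J$ has a clone.*

**Proof.** Suppose $t$ has a clone. Then $t\in\{p,q,v\}$. Put $A=A_J(t)$, and let $B\ne\emptyset$ be the set of vertices mixed on $A$. By Lemma 6(3), $B$ is anticomplete to $J-t$. In particular $K$ is complete to $A$. We verify the conditions of Lemma 8, with any $y\in N_J(t)$.

Let $u\in B$, and let $s\notin A$ be a neighbor of $u$. If $s$ is anticomplete to $J-t$, then $s$ and $u$ have the same neighbors in $A$, since otherwise a $P_4$ starting at a vertex of $A$ extends to a $P_6$. So $s\in B$ in this case. This also proves (c).

Now let $s$ have a neighbor $h\in J-t$. Then $s$ is not mixed on $A$. Choose an edge $t_1t_2$ of $A$ with $u\sim t_1$ and $u\not\sim t_2$.

Suppose $s$ is anticomplete to $A$. It has no neighbor $c\in N_J(t)$, or else $t_2$ is a roof of $u,t_1,c,s$. Choose $c,c'\in N_J(t)$ with $c\sim h$ and $c'\not\sim h$. Then $u,s,h,c,t_2,c'$ is a $P_6$.

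So $s$ is complete to $A$. Put $J_1=J-t+t_1$. If $N_{J_1}(s)$ is stable, then $u$ is a roof of a square $s,t_1,c,h$. If $s$ is a clone of a vertex $c$ of $J_1$, then $c\ne t_1$, and the neighborhood of $u$ in $J_1-c+s$ is a single edge, contrary to Lemma 6(2). Hence $s\in K$. This proves (b) and contradicts Lemma 8. □

**Lemma 10.** *A vertex outside a square that is adjacent to both ends of one of its edges is complete to the square. If $G$ contains a square, then it contains a twisted domino.*

**Proof.** Let $X$ be maximal among the co-connected sets that have at least two vertices and two nonadjacent common neighbors. We show that $X$ is stable and that $G$ contains a twisted domino. This suffices. Indeed, there are no roofs, and if $u$ is adjacent to all of a square $x_1,y_1,x_2,y_2$ except $x_2$, then the nonstable set $\{u,x_1,x_2\}$ extends to such an $X$.

Among the common neighbors of $X$, let $K$ consist of those adjacent to all the others, and let $Y$ be the rest. Put $R=V\setminus(X\cup Y\cup K)$. By maximality, $N_Y(r)$ is a clique for each $r\in R$.

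Let $X'=N(X)\cap R$ and $Y'=N(Y)\cap R$. Both are nonempty, since $G$ is prime. Each vertex of $X'$ is mixed on a nonadjacent pair of $X$. For each $y'\in Y'$ there are nonadjacent $y_1,y_2\in Y$ with $y'\sim y_1$ and $y'\not\sim y_2$. As there are no roofs, $X'\cap Y'=\emptyset$.

**Claim.** *Some edge joins $X'$ and $Y'$.*

Suppose not. If a component of $R$ meets both sets, let $y',z,z'$ be the first three vertices of a shortest path in $R$ from $Y'$ to $X'$. Choose $x\in X$ nonadjacent to $z'$. Then $y_2,x,y_1,y',z,z'$ is a $P_6$. So no component meets both.

A component meeting $Y'$ has its neighborhood in $Y\cup K$, and therefore has two nonadjacent neighbors in $Y$. No vertex of the component is adjacent to both. So there is a path $y,e,e'$ with $y\in Y$ and $e,e'$ in that component.

Let $B$ be the union of the components of $R$ that meet $X'$. A vertex $x\in X$ mixed on an edge of $B$ would extend $x,y,e,e'$ to a $P_6$. Thus $X,B,K,y$ contradict Lemma 8. This proves the claim.

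Let $x'y'$ be such an edge, and take any $x_1\in X\cap N(x')$ and $x_2\in X\setminus N(x')$. Then $x_1\not\sim x_2$, or else $x_2$ is a roof of $x',x_1,y_1,y'$. We obtain a domino with spine $x_1y_1$ and rungs $y_2x_2$, $x'y'$.

A vertex complete to this domino is not in $R$, $X$ or $Y$, so it is in the clique $K$. By Lemmas 7 and 9, $G$ contains a twisted domino and $x_1$ has no clone. Neither has the corner $x_2$. But a neighbor of $x_1$ or $x_2$ in $X$ would be its clone. Since $x_1,x_2$ were arbitrary, $X$ is stable. □

**Lemma 11.** *If $G$ contains a square, then $G$ is triangle-free.*

**Proof.** Let $J$ be any twisted domino and $K$ the set of vertices complete to it. Then $K$ is a clique, since otherwise $q$ has exactly three neighbors on a square $k,p,k',v$. So Lemma 9 applies to every twisted domino.

Put $W=V\setminus(J\cup K)$, and write $\tau(u)=N_J(u)$. For $u\in W$ the set $\tau(u)$ is stable. If it is a singleton, it lies in $\{p,q,v\}$ by Lemma 6(1). Each of these vertices starts a $P_4$ in $J$, which gives (i) below. Lemma 10 gives (ii) and (iii).

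- (i) If $u,u'\in W$, $\tau(u)=\emptyset$ and $|\tau(u')|=1$, then $u\not\sim u'$.
- (ii) If a square of $G-K$ contains an edge of $J$, then it is complete to $K$, and none of its edges lies in a triangle of $G-K$.
- (iii) If $u\in W$ and $k\in K$ are nonadjacent and have nonadjacent common neighbors $s,s'$, then $N_J(s)\subseteq\tau(u)$.

By (iii) with $s,s'\in\tau(u)$, every $u\in W$ with $|\tau(u)|\ge2$ is complete to $K$.

**Claim.** *Let $|\sigma|\le1$. Every component $F$ of $\{u\in W:\tau(u)=\sigma\}$ is a single vertex complete to $K$.*

Put $S=N(F)\cap W$, and consider $s\in S$ with a neighbor $u\in F$. Then $\tau(s)\ne\sigma$, and by (i) also $\tau(s)\ne\emptyset$.

Suppose $\sigma=\{t\}$. If $s$ has a neighbor $c\in N_J(t)$, then (ii), applied to $u,t,c,s$, proves the claim. So assume that no $s\in S$ has such a neighbor. Also $t\notin\tau(s)$, for otherwise $u$ is a roof of a square $s,t,c,h$ with $h\in\tau(s)-t$.

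Hence, for either size of $\sigma$, the sets $\sigma$ and $\tau(s)$ are disjoint and their union is stable. Moreover $|\tau(s)|\ge2$. For $\sigma=\emptyset$ this is (i). Otherwise a failure would give $\sigma\cup\tau(s)=\{p,v\}$ up to symmetry, and the edge $us$ would form a $P_6$ with $v,a_1,b_1,q$. So $S$ is complete to $K$.

The graph $J-\sigma$ is connected and triangle-free, and it still has an edge after $\tau(s)$ is deleted. So there is a path $s,h,h',h''$ with $h,h',h''\in J-\sigma$. As there is no $P_6$, the vertex $s$ is complete to $F$.

Since $N(F)$ is not a clique, it contains nonadjacent vertices $s\in S$ and $s'\in S\cup\sigma$. By (iii), $F$ is complete to $K$. Thus $F$ is a module, and the claim follows.

Every vertex of $K$ is now universal, so $K=\emptyset$.

Suppose adjacent $u,u'\in W$ have a common neighbor $t\in J$. By (ii), neither has a neighbor in $J$ at distance two from $t$. If $t\in\{p,q,v\}$, then $\tau(u)=\tau(u')=\{t\}$, contrary to the claim. If $t$ is a corner, then by Lemma 6(1) the neighbors of both $u$ and $u'$ in $J-v$ are $t$ and the opposite corner. Then $J-v+u$ is a twisted domino in which $u$ has a clone, a contradiction.

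So any triangle lies in $W$. Its three sets $\tau$ are pairwise disjoint, and by (ii) their union is stable, hence of size at most three. By the claim, at most one of them is empty. If one is empty, the other two have size at least two by (i), which is too large. If none is empty, they are $\{p\},\{q\},\{v\}$, although $p\sim q$. □

### 5.3 Square-free graphs containing a hexagon

In a square-free graph, two vertices with two nonadjacent common neighbors are adjacent. We use this freely from now on.

**Lemma 12.** *If $G$ is square-free, then it contains no hexagon.*

**Proof.** Let $C=v_1\dots v_6$ be a hexagon, with indices modulo 6. Since there is no square and no $P_6$, the following classes partition $V$:

- $T_i$: the vertex $v_i$ and its clones;
- $D_i=D_{i+3}$: vertices whose neighbors on $C$ are $v_i,v_{i+3}$;
- $E_i$: vertices whose neighbors on $C$ are $v_{i-1},v_i,v_{i+1},v_{i+2}$;
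- $K$ and $Z$: vertices complete, respectively anticomplete, to $C$.

Put $D=\bigcup D_i$ and $E=\bigcup E_i$, and choose $C$ with $|E|$ minimum.

The absence of squares gives the following. All classes except $Z$ are cliques. The set $K$ is complete to every other class except possibly $Z$. The set $E_i$ is complete to $E_{i+1}\cup E_{i+3}\cup D_{i+2}$ and anticomplete to $E_{i+2}$. Distinct classes $D_i$ are anticomplete.

Replacing $v_i$ by a clone gives another hexagon, to which the same classification applies. Hence $T_i$ is complete to $T_{i+1}$ and anticomplete to $T_{i+3}\cup Z$. No vertex of $D$ is mixed on any $T_i$. Among the classes $T_i$, a vertex of $E_1$ can be mixed only on $T_3$ or $T_6$.

**Claim 1.** *No vertex of $E$ is mixed on any $T_i$.*

By symmetry, suppose $e\in E_1$ is nonadjacent to $t_3\in T_3$. Then $e$ has three neighbors on $C-v_3+t_3$. By the choice of $C$, some vertex with three neighbors on $C$ has four on the new hexagon. So $t_3$ has a neighbor $t\in T_1\cup T_5$. If $t\in T_1$, then $t,t_3,v_3,e$ is a square. If $t\in T_5$, then $v_1,e,v_3,t_3,t,v_5$ is a $P_6$.

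**Claim 2.** *$K=\emptyset$, and every vertex of $Z$ has neighbors in two distinct classes $D_i$.*

Each vertex of $D\cup E$ starts a $P_4$ whose other vertices lie on $C$, so it is not mixed on a component $Z_0$ of $Z$. Since $N(Z_0)$ is not a clique, two nonadjacent vertices of $D\cup E$ are complete to $Z_0$. They have no common neighbor on $C$, so they lie in distinct classes $D_i$. They also force $K$ to be complete to $Z_0$. Thus $K$ consists of universal vertices and is empty.

Call $i$ *loose* if some edge joins $T_i$ and $T_{i+2}$. Let $I$ contain each $i$ with $E_i\ne\emptyset$, and both $i$ and $i+1$ for each loose $i$. For each $i\in I$, the class $E_i$ becomes nonempty after at most one vertex of $C$ is replaced by a clone. If $e\in E_1$ and $d\in D_1$, then $e,d,v_4,v_3$ is a square or $v_2,e,v_6,v_5,v_4,d$ is a $P_6$. By symmetry,
$$i\in I\ \Longrightarrow\ D=D_{i+2}\ \text{ and hence }\ Z=\emptyset.\tag{5}$$

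**Case 1: $I=\emptyset$.** Let $z\in Z$ and $d'\in D$. By Claim 2 and symmetry, we may assume that $d'\in D_3$ and that $z$ has a neighbor $d\in D_1$. Since $z,d,v_1,v_2,v_3,d'$ is not a $P_6$, we have $z\sim d'$. So every class is a module, and $G$ is a subgraph of the Petersen graph.

Deleting a vertex from the Petersen graph leaves $\Lambda_3$. As $F_m$ contains a square for $m\ge2$, Lemma 3 shows that $G$ is the Petersen graph itself. Its maximal stable sets are the ten neighborhoods and five sets of size four. For $u\not\sim u'$, the symmetric difference of $N(u)$ and $N(u')$ consists of two disjoint edges. Exchanging along one of them gives two nonmaximal stable sets of the same total weight. So $N(u)$ and $N(u')$ are not both tight. There are thus at most $2+5$ tight sets, a contradiction.

**Case 2: $I\ne\emptyset$ and, up to rotation, $E=E_1\cup E_4$ and $D=D_3$.** If a stable set meets the clique $T_1\cup T_2\cup E_1$ but not the clique $T_4\cup T_5\cup E_4$, then $v_4$ or $v_5$ can be added to it. The symmetric statement also holds. So every tight set meets both cliques or neither, contrary to Observation 2.

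By (5), in all remaining cases $D=Z=\emptyset$, and $E$ is not contained in any $E_i\cup E_{i+3}$.

**Claim 3.** *$I$ contains no pair $\{i,i+3\}$.*

Suppose 1 is loose, with an edge $t_1t_3$. A vertex $e\in E_4$ would give the square $t_1,t_3,e,v_6$. So $E_4=\emptyset$, and symmetrically $E_5=\emptyset$. An edge between $T_4$ and $T_6$ would form a square with $t_1t_3$, so 4 is not loose.

Suppose 3 is also loose, with an edge $t_3't_5$. Then $t_1\sim t_5$: otherwise a shortest path from $t_1$ to $t_5$ through $\{t_3,t_3'\}$ gives a square with $v_6$, or a $P_6$ with $v_1$ and $v_5$. So 1, 3 and 5 are all loose, and $E=\emptyset$, a contradiction. Hence 3 is not loose, and symmetrically neither is 5. Therefore $4,5\notin I$.

It follows that an opposite pair in $I$, say $\{3,6\}$, comes from vertices $e_3\in E_3$ and $e_6\in E_6$. Some other class of $E$ is nonempty, and by symmetry there is $e_1\in E_1$. Then $e_6,e_1,v_3,e_3$ is a square. This proves the claim.

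Up to rotation, two cases are left.

**Case 3: $I=\{1,3,5\}$.** No index is loose, so all classes are modules and $|V|=9$. The maximal stable sets are three disjoint triples and nine pairs, and each vertex lies in two pairs. The pairs have positive weights of total $2w(V)\le6$, so at most five of them are tight. This gives at most eight tight sets, a contradiction.

**Case 4: $I\subseteq\{1,2,3\}$.** Only 1 and 2 can be loose, so $T_5=\{v_5\}$ and $T_6=\{v_6\}$. A maximal stable set takes one vertex from each class in one of the combinations
$$T_1T_3T_5,\ \ T_2T_4T_6,\ \ T_1T_4,\ \ T_2T_5,\ \ T_3T_6,$$
$$E_1T_4,\ \ E_1T_5,\ \ E_2T_5,\ \ E_2T_6,\ \ E_3T_6,\ \ E_3T_1,\ \ E_1E_3.$$
Let $P$ be the union of the tight sets of size two.

Take an optimal cover of the co-bipartite graph $T_2\cup T_4$. Its total multiplier $c$ is less than 1, since $v_6$ is anticomplete to this graph. We claim that some clique $K_0$ of the cover contains $P\cap(T_2\cup T_4)$.

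For $j=2,4$, the closed neighborhoods in $T_2\cup T_4$ of the vertices of $T_j$ are nested, because there is no square. If $P\cap T_j\ne\emptyset$, choose $t_j$ in it with the smallest one. A maximal clique containing $t_j$ contains $P\cap T_j$. So the claim is clear unless both $t_2$ and $t_4$ exist. In that case $w(t_2)+w(v_5)=1$. The vertex $t_4$ forms a tight pair with a vertex of $T_1\cup E_1$, which is nonadjacent to $v_5$, so $w(t_4)\ge w(v_5)$. Hence $w(t_2)+w(t_4)\ge1>c$, and some clique of the cover contains both.

Choose $K_1\subseteq T_1\cup T_3$ symmetrically. A tight triple consists of $v_6$ and a maximum weight stable set of $T_2\cup T_4$, or of $v_5$ and one of $T_1\cup T_3$. So every tight set has exactly two vertices in $K_0\cup K_1\cup E\cup\{v_5,v_6\}$. This set misses $v_2$ or $v_4$, contrary to Observation 2. □

### 5.4 Graphs in which all holes have length five

In this subsection $G$ has no square and no hexagon. Since $G$ is $P_6$-free, all its holes have length five.

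Call a vertex $y$ *binary* if every tight set containing it has size two. An *obstruction* for $y$ consists of a hole $t,r,q,q',r'$ with $t,r,r'\in N(y)$ and a set $T_0\subseteq N(y)$ containing $t$, such that $\{y,q\}$, $\{y,q'\}$, $T_0+q$ and $T_0+q'$ are all tight.

**Lemma 13.** *If some binary vertex $y$ has no obstruction, then $G$ is a hub graph.*

**Proof.** Let $M=V\setminus N[y]$, and let $Q^*$ be the set of vertices $q$ with $\{y,q\}$ tight. It is nonempty by Observation 2. Each $q\in Q^*$ is adjacent to all other vertices of $M$, and $w(q)$ is the maximum weight of a stable set in $M$.

For $q\in Q^*$ put $N_q=N(q)\cap N(y)$. As there is no square, $N_q$ is a clique, and $N_q\setminus N_{q'}$ is anticomplete to $N_{q'}\setminus N_q$. Let $N_1,\dots,N_k$ be the distinct minimal sets among the $N_q$. No clique contains two of them, so the sets $Q_i=\{q\in Q^*:N_q\supseteq N_i\}$ partition $Q^*$. Each $K_i=N_i\cup Q_i$ is a clique.

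Suppose a tight set $T$ avoids both $y$ and $K_i$. Choose $q$ with $N_q=N_i$, and put $T_0=T\cap N(y)$. Then $T_0+q$ is stable and has weight at least $w(T)$. So it is tight and $w(T\cap M)=w(q)$. As $y$ is binary, $T\cap M=\{q'\}$ for some $q'\in Q^*\setminus Q_i$.

The sets $N_q$ and $N_{q'}$ are incomparable. Choose $r\in N_q\setminus N_{q'}$ and $r'\in N_{q'}\setminus N_q$. By maximality of $T_0+q'$ and $T_0+q$, they have neighbors $t$ and $t'$ in $T_0$. Either $t,r,q,q',r',t'$ is a $P_6$, or a vertex of $T_0$ is adjacent to both $r$ and $r'$ and gives an obstruction. Both are impossible.

Therefore all tight sets satisfy $\sum_i\mathbf x(K_i)+(k-1)\mathbf x_y=k$. By Observation 2, $k\ge2$, $M=Q^*$ and $N(y)=\bigcup N_i$.

If $q\in Q_i$, then $N_q=N_i$, because a vertex of $N_j\setminus N_i$ has a nonneighbor in $N_i$. So $Q_i$ is a module, say $Q_i=\{q_i\}$.

For $r\in N(y)$ let $I(r)=\{i:r\sim q_i\}$, a nonempty set. These sets are nested for adjacent vertices and disjoint for nonadjacent ones. By primeness they are distinct, and none equals $\{1,\dots,k\}$. The smallest one containing $i$ is $\{i\}$, since otherwise $N_i\subseteq N_j$ for some $j\ne i$. Write $I(u_i)=\{i\}$.

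If two disjoint sets satisfied, say, $I(r)\supseteq\{1,2\}$ and $I(r')\supseteq\{3,4\}$, then $u_2,r,q_1,q_3,r',u_4$ would be a $P_6$. So the sets of size at least two form a chain, and $G$ is a hub graph. □

Call a copy of $\mathrm{Hub}(3,\emptyset)$ a *pyramid*, with *apex* $y$ and *base* $\{q_1,q_2,q_3\}$.

**Lemma 14.** *If $G$ contains a pyramid, then $G$ is a hub graph.*

**Proof.** For a pyramid with apex $y$, let $D$ be the component of $G-N[y]$ that contains the base.

**Claim 1.** *For every pyramid, each base vertex is adjacent to all other vertices of $D$.*

Suppose a vertex $d\in D$ outside the base has $d\sim q_1$ and $d\not\sim q_3$. Then $d\not\sim u_3$, as there is no square. So $d,q_1,q_3,u_3,y,u_2$ is a $P_6$ or a hexagon. Thus no vertex of $D$ is mixed on the base. If the claim fails, some $d\in D$ anticomplete to the base has a neighbor $d'\in D$ complete to it. The vertex $d'$ is adjacent to at most one $u_i$, so assume $d'\not\sim u_2,u_3$. The same argument now applies with $d'$ in place of $q_1$.

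Choose the pyramid with $|D|$ maximum. Let $S=N(D)$, so that $S\subseteq N(y)$. Let $Q$ be the set of vertices of $D$ adjacent to all other vertices of $D$, and put $Q(s)=N_Q(s)$. Nonadjacent vertices of $S$ have no common neighbor in $D$.

**Claim 2.** *$Q(s)\ne\emptyset$ for all $s\in S$. If $s$ lies in a stable triple of $S$, then $N_D(s)\subseteq Q$.*

Let $\{s,s',s''\}\subseteq S$ be stable, with $Q(s')$ and $Q(s'')$ nonempty. Then every $d\in N_D(s)$ lies in the base of a pyramid with apex $y$, so $d\in Q$. In particular $N_D(u_i)\subseteq Q$. If $Q(s)=\emptyset$, it follows that $s$ is adjacent to $u_2$ or $u_3$, say to $u_2$. Then $s,u_2,q_2,d$ is a square for any $d\in N_D(s)$. Both assertions follow.

The sets $Q(s)$ are nested for adjacent vertices and disjoint for nonadjacent ones. Hence:

$(*)$ *A common neighbor in $S$ of nonadjacent $s,s'\in S$ is complete to $Q(s)\cup Q(s')$.*

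Let $S_0$ consist of the vertices of $S$ adjacent to all other vertices of $S$. By $(*)$, a vertex $s$ with $Q(s)$ maximal in its component of $S\setminus S_0$ is adjacent to the rest of that component. So $S\setminus S_0$ has at least two components.

Partition $V\setminus(D\cup S)$ into the set $Y$ of vertices complete to $S$ and the remainder $W$. Then $Y$ is a clique containing $y$.

**Claim 3.** *Each component $W_0$ of $W$ has two nonadjacent neighbors in $S$. For any two such neighbors $s,s'$, every other vertex of $S$ is adjacent to $s$ or $s'$.*

The first statement holds because $N(W_0)\subseteq S\cup Y$ is not a clique. For the second, take $q\in Q(s)$ and $q'\in Q(s')$. The path $s,q,q',s'$ and a shortest path through $W_0$ form a hole. So $s$ and $s'$ have a common neighbor $g\in W_0$.

Suppose $s''\in S$ is nonadjacent to both, and take $q''\in Q(s'')$. Since $s',g,s,q,q'',s''$ is not a $P_6$, we have $g\sim s''$. So $g$ is the apex of a pyramid with base in $D$. As $g\notin Y$, the corresponding component contains $D$ and a vertex of $S$, contrary to the choice of $D$.

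**Case 1: $S\setminus S_0$ has at least three components.** By Claim 3, $W=\emptyset$. So $Y$ is a module and $Y=\{y\}$. Let $Q_1=N(S\setminus S_0)\cap D$. By Claim 2 and $(*)$, $Q_1\cup S_0$ is a clique. It separates $D\setminus Q_1$ from $y$, so $D=Q_1$. Thus $y$ is binary, and by $(*)$ it has no obstruction. Lemma 13 applies.

**Case 2: $S\setminus S_0$ has two components.** Call them $S_1$ and $B$, where $S_1$ contains two of the $u_i$. Let $X$ consist of the vertices of $S_1$ adjacent to the rest of $S_1$, and put $U=S_1\setminus X$. Both sets are nonempty, and every vertex of $U\cup B$ lies in a stable triple of $S$.

Put $A=N(U)\cap D$. Then $A\subseteq Q$, and $A$ is complete to $X$ by $(*)$. Fix $a\in A$. Since $U$ is not a clique, there are $u,u'\in U$ with $a\not\sim u$ and $a\sim u'$.

For $x\in X$, $b\in B$ and $z\in Q(b)$, the sequence $u,x,a,z,b$ is a path. So every neighbor of $b$ in $B$ is adjacent to $z$. Hence all vertices of $B$ have the same neighborhood in $D$, and $B$ is a clique. That neighborhood is a module, so it is a single vertex $z$. Put $L=D\setminus(A+z)$. Then $L$ is complete to $A+z$ and anticomplete to $U\cup B$.

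By Claim 3, each component $W_0$ of $W$ has a neighbor in $B$ and none in $U$. Let $g\in W_0$ be adjacent to $b\in B$. Since $g,b,z,a,x,u$ is not a $P_6$, the vertex $g$ is complete to $X$. Since $g',g,b,z,a,u'$ is not a $P_6$, each neighbor $g'\in W_0$ of $g$ is adjacent to $b$. So $W_0$ is complete to $X$ and to its neighbors in $B$, and hence to $Y\cup S_0$. Thus $W_0$ is a module.

It follows that $W$ is stable, $Y=\{y\}$ and $V\setminus N[y]=D$. By $(*)$, any obstruction for $y$ has $t\in W$.

**Subcase 2.1: $W=\emptyset$.** If $y$ is binary, Lemma 13 applies. Otherwise there is a tight set $L_0+y$ with $L_0\subseteq L$.

The nonneighbors of $z$ form the set $S_1+y$. If $z$ is not binary, there is a tight set $U_0+z$ with $U_0\subseteq U$. Then, for $b\in B$, the stable sets $\{y,z\}$ and $L_0\cup U_0\cup\{b\}$ have total weight $2+w(b)$, which is impossible. So $z$ is binary.

Suppose $z$ has an obstruction. Its path $r,t,r'$ avoids $S_0$, which is complete to $S_1+y$. It does not lie in the clique $B$, and $B$ is anticomplete to $A\cup L$. So it lies in $A\cup L$, with $r,r'\in L$, and therefore $q\in X$. Now $r',t,r,q,y,b$ is a $P_6$. Hence Lemma 13 applies to $z$.

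**Subcase 2.2: $W\ne\emptyset$.** Take adjacent $g\in W$ and $b\in B$. For $l\in L$ and $x\in X$, the sequence $l,z,b,g,x,u$ is not a $P_6$, so $l\sim x$. Thus $X$ is a module, say $X=\{x\}$, and $L\subseteq N(x)\cap N(z)$ is a clique. The nonneighbors of $y$ and of $x$ form the cliques $D$ and $B+z$. So both vertices are binary. Suppose both have obstructions.

In the obstruction for $y$ we have $t\in W$, so we may assume $r=x$ and $r'\in B$. Then $q'=z$, $q\in A\cup L$ and $T_0\subseteq U\cup W$. Since $T_0+q$ is maximal, every vertex of $B$ has a neighbor in $W$.

Now consider the obstruction for $x$. If $q=z$ and $q'\in B$, then $T_0\subseteq U\cup W$, and maximality of $T_0+z$ gives $W\subseteq T_0$. But $q'$ has a neighbor in $W$, a contradiction. So $q,q'\in B$. Then $r$ is mixed on $B$, so $r\in W$. This gives $t\in N(r)\cap N(x)=S_0+y$, and thus $t\sim q$, again a contradiction.

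Hence Lemma 13 applies to $x$ or to $y$. □

**Lemma 15.** *If $G$ contains no pyramid, then $G=C_5$.*

**Proof.** A chordal graph without a clique cutset is complete, so $G$ has a hole. By Theorem 4, $G$ is a 5-ring.

Let $\mathbf x$ be a positive rational vector with $\mathbf x(K)\le1$ for all cliques $K$ and $\mathbf x(H)\le2$ for all 5-hyperholes $H$. Choose $n$ with $n\mathbf x$ integral, and substitute a clique of size $n\mathbf x_v$ for each vertex $v$. The result is a 5-ring whose cliques have size at most $n$ and whose 5-hyperholes have size at most $2n$. By Theorem 5 it is $n$-colorable. Averaging the color classes shows that $\mathbf x\in$ STAB($G$).

By density, these valid inequalities and nonnegativity define STAB($G$). The full facet is one of them, so $G$ is a 5-hyperhole. Being prime, it is $C_5$. □

## 6 The stable set polytope of ($P_6$, house)-free graphs

Let $\mathcal C$ be the finite set of facet-inducing subgraphs of the Clebsch graph. It contains $K_2$ and $C_5$. Every full facet of a member of $\mathcal C$ is a restriction of a facet of the stable set polytope of the Clebsch graph. A computation of that polytope is reported in [12]; our proofs do not use it.

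**Theorem 6.** *Let $\mathcal X$ be the class of ($P_6$, house)-free graphs. Then*
$$\mathcal{F_P(X)}=\mathcal C\ \cup\ \{F_m:m\ge1\}\ \cup\ \{\mathrm{Hub}(k,I):k\ge2,\ I\subseteq\{2,\dots,k-1\}\}.$$
*Its square-free members are exactly $K_2$ and the hub graphs.*

**Proof.** The listed graphs belong to $\mathcal{F_P(X)}$ by Observation 1 and Lemmas 2 and 4.

Conversely, let $G\in\mathcal{F_P(X)}$ with $G\ne K_2$. If $G$ contains a square, it is triangle-free by Lemma 11. By Lemma 5 it is then a full ferry or a member of $\mathcal C$. If $G$ is square-free, it has no hexagon by Lemma 12, and it is a hub graph by Lemmas 14 and 15. □

**Theorem 7.** *Let $G$ be a ($P_6$, house)-free graph. Then STAB($G$) is defined by:*

- (a) *$0\le\mathbf x_v\le1$ for every vertex $v$;*
- (b) *for each induced subgraph built by zero or more substitutions from the graphs of Theorem 6, the inequalities obtained by rule (1) from (2), (4) and the full facets of members of $\mathcal C$, each scaled to have right-hand side 1.*

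**Proof.** All these inequalities are valid. Every facet outside (a) is a full facet of its support. Apply Theorem 1 repeatedly, and then Theorem 6 and Lemmas 2 and 4. □

The first corollary replaces Theorem 8 and Corollary 3 of [12].

**Corollary 1.** *If $G$ is ($P_6$, paw)-free, and in particular if it is ($P_6$, triangle)-free, then STAB($G$) is defined by nonnegativity, the clique inequalities, inequality (2) for each induced full ferry, and the full facets of the induced subgraphs that belong to $\mathcal C$.*

**Proof.** A connected paw-free graph is triangle-free or complete multipartite [13]. A facet-inducing complete multipartite graph is perfect, hence a clique. A triangle-free facet-inducing graph is prime, so it is $K_2$ or is covered by Lemma 5. □

**Corollary 2.** *If $G$ is ($P_6$, $C_4$)-free, then STAB($G$) is defined by nonnegativity, the clique inequalities, and the inequalities*
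$$\sum_{i=1}^k\mathbf x(U_i\cup Q_i)+\sum_{j\in I}j\,\mathbf x(H_j)+(k-1)\,\mathbf x(Y)+k\,\mathbf x(K)\le k.$$
*There is one for each induced subgraph obtained from some $\mathrm{Hub}(k,I)$ by substituting nonempty cliques $U_i,Q_i,H_j,Y$ for $u_i,q_i,h_j,y$ and adding a possibly empty clique $K$ of universal vertices.*

**Proof.** Take a facet-inducing subgraph that is not a clique, and delete its set $K$ of universal vertices. By Theorem 1 the rest is facet-inducing, and by Observation 1 its proper modules are cliques. So it arises by substituting cliques into a prime square-free facet-inducing graph other than $K_2$. By Theorem 6 this is a hub graph, and (1) gives the formula. □

## 7 A note on the two families

**Full ferries.** The graph $F_m$ has $3m+2$ vertices, so for $m\ge5$ it is larger than every graph listed in [12, Theorem 7]. It is a ferry in the sense of [12], with both of the optional vertices $x_0,y_0$ present. Lemma 4 of [12] asserts that no ferry is facet-inducing. Its proof treats the case without these two vertices and leaves the other case as similar. Our Lemma 2 shows that the assertion fails in that other case. In particular, no finite list of graphs describes the stable set polytopes of ($P_6$, triangle)-free graphs.

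The bound on the number of maximal stable sets in [12, Lemma 2] also fails: the claw with each edge subdivided once has seven vertices and eight maximal stable sets. Its consequence [12, Lemma 3] is nevertheless true, by our Lemma 1.

**Hub graphs.** For $I=\emptyset$, inequality (4) arises from a clique inequality by the star subdivision of Barahona and Mahjoub [1]. In general, the unique full facet determines $k$ and $I$. So each $k$ gives $2^{k-2}$ pairwise nonisomorphic prime facet-inducing graphs with at most $3k-1$ vertices. For $I=\{2,\dots,k-1\}$, all of $1,\dots,k-1$ occur as coefficients. Thus, already for ($P_6$, $C_4$)-free graphs, a facet can have arbitrarily many distinct coefficients.
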